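# How many outliers can hybrid likelihood withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid likelihood multiplies a parametric likelihood by an empirical likelihood for $q$ control equations, in order to make the fit more robust. We determine how much protection against gross errors this can give, for controls without plug-in estimators and balance parameters below one. Under a tail condition satisfied by the normal, log-normal, Weibull, gamma and geometric models, $q+2$ added observations break the estimator down, whatever the sample and the controls. In the normal model this number is sharp for every $q$, while a single observation suffices against histogram controls. We then let $q$ grow with the sample size $n$, and count it as breakdown also when outliers can give the true parameter zero hybrid likelihood. Under the same tail condition the breakdown point never exceeds $1/3$. In the normal model with $q/n\to\kappa\in(0,1/2)$, the best breakdown point is exactly $\min(\kappa,1-2\kappa)$. For every balance parameter in $(0,1)$ it is attained, by specially constructed controls, together with full asymptotic efficiency at the model.

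## 1. Introduction and summary

Hjort, McKeague and Van Keilegom (2018) proposed fitting a parametric model by maximizing

$$\mathrm{HL}_n(\theta)=L_n(\theta)^{1-a}\,\mathrm{EL}_n(\theta)^a .\tag{1.1}$$

Here $L_n$ is the ordinary likelihood, $\mathrm{EL}_n$ is the empirical likelihood of a set of control equations, and $a\in[0,1)$ is a balance parameter. Dæhlen and Hjort (2024) developed the limit theory of the maximizer, the MHL estimator, under a fixed misspecified distribution. They also illustrated, with Newcomb's speed of light data, that histogram controls and a large $a$ reduce the pull of outliers on a normal fit.

The statistician is free to choose the controls, so one may ask how far this resistance can be pushed. In this article we answer the question in terms of breakdown, in the sense of Donoho and Huber (1983).

We know of no earlier breakdown results for hybrid likelihood. Tsao and Zhou (2001) study the breakdown of empirical likelihood intervals for particular location functionals. Schennach (2007) shows that unbounded estimating functions can destroy root-$n$ consistency under misspecification. Our bounds differ in holding over all estimating functions, bounded or not. That an empirical likelihood may vanish has been discussed as a defect by Tsao (2004), Grendár and Judge (2009) and Bergsma, Croon and van der Ark (2012). We find that this same feature can be used to attain the optimal breakdown point. Outside the hybrid framework, breakdown point $1/2$ is compatible with full efficiency (Gervini and Yohai, 2002). The ceiling of $1/3$ found here is therefore a price of the form (1.1).

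Section 2 gives the definitions and a tail condition on the model. Under this condition, Section 3 shows that $q+2$ outliers always suffice against $q$ equations. It also shows, for the normal model, that this is sharp, and compares histogram, moment and quantile controls. In Section 4 the number of equations grows. Too few equations let the estimator explode, and too many let outliers rule out the true parameter. The two failures meet at $1/3$, and controls based on sign changes attain the bound. Section 5 discusses the limits of the results. Proofs are in the supplementary material at the end.

## 2. Hybrid likelihood and breakdown

Let $f_\theta$, for $\theta$ in an open set $\Theta\subseteq\mathbb R^p$, be densities with respect to a measure $\nu$. We assume that $f_\theta(y)$ is positive and continuous in $\theta$ for every $y$ in the sample space.

A *control of dimension $q$* is a function $m(y,\theta)\in\mathbb R^q$ such that, for every $\theta$,

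$$\mathrm E_\theta\|m(Y,\theta)\|<\infty,\qquad \mathrm E_\theta\, m(Y,\theta)=0,$$

and no non-trivial linear combination of its components vanishes $\nu$-almost everywhere. The last requirement excludes redundant equations. In the notation of Dæhlen and Hjort our $m(y,\theta)$ is $m[y,\mu(\theta)]$, and the choice $\mu(\theta)=\theta$ is allowed. No smoothness is assumed. For a sample $y_1,\dots,y_n$,

$$\mathrm{EL}_n(\theta)=\max\Big\{\prod_i w_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_i\,m(y_i,\theta)=0\Big\}\le 1,$$

with value zero if there are no such weights. We write $\ell_n=\log L_n$ and $h_n=\log \mathrm{HL}_n$, and read $0^0$ as 1.

A set of vectors *positively spans* $\mathbb R^q$ if its non-negative combinations fill $\mathbb R^q$. Equivalently, it lies in no half-space $\{u:\lambda^Tu\ge0\}$ with $\lambda\neq 0$. For a control and any $\lambda\ne0$, the function $\lambda^Tm(\cdot,\theta)$ takes both signs on sets of positive measure. Hence the range of $m(\cdot,\theta)$ positively spans $\mathbb R^q$.

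We call a sample *regular at $\theta$* if the vectors $m(y_i,\theta)$ positively span $\mathbb R^q$, that is, if zero is interior to their convex hull. This is the usual condition for the Lagrange multiplier of empirical likelihood to exist and be unique (Owen, 2001). It implies $\mathrm{EL}_n(\theta)>0$, and it is preserved when observations are added.

**Definition 1.** The MHL estimator is *confined to* $K\subset\Theta$ if $\sup_{\theta\notin K}\mathrm{HL}_n(\theta)<\sup_{\theta\in K}\mathrm{HL}_n(\theta)$. The *breakdown number* $k^*$ of a sample $x_1,\dots,x_N$ is the smallest $k\geq0$ for which no compact $K\subset\Theta$ confines the estimator for all augmented samples $x_1,\dots,x_N,z_1,\dots,z_k$.

For the upper bounds we need the model to contain members with much heavier tails than any compact part of it. Put $\bar f_K=\max_{\theta\in K}f_\theta$.

**(T)** For every compact $K\subset\Theta$ and every $\alpha>0$ there is a $\theta'$ with $\int (f_{\theta'}/\bar f_K)^\alpha f_{\theta'}\,d\nu=\infty$.

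In the normal model with $\theta=(\xi,\sigma)$ we have $\bar f_K(y)\le Ce^{-cy^2}$, so any sufficiently large $\sigma'$ will do. The log-normal case follows by transformation. In the gamma and geometric models $\bar f_K(y)\le e^{-cy}$ for large $y$, and we take a member with a small enough rate of decay. In the Weibull model $\bar f_K(y)\le \exp(-y^c)$ for large $y$, and we take a shape parameter below $c$.

## 3. A fixed number of control equations

The first result holds for every sample, however large.

**Theorem 1.** *Assume (T), and let $m$ be a control of dimension $q$. Fix a sample $x_1,\dots,x_N$, a compact $K\subset\Theta$, a number $a_0<1$ and an integer $k\ge q+2$. Then there are points $z_1,\dots,z_k$ and a parameter $\theta'$ such that, for the augmented sample,*

$$\mathrm{HL}_n(\theta')>\sup_{\theta\in K}\mathrm{HL}_n(\theta)\qquad\text{for all }a\in[0,a_0].$$

*In particular $k^*\le q+2$ for every $a<1$. If $x_1,\dots,x_N$ is regular at every $\theta$, the conclusion holds for every $k\ge1$.*

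**Remark 1.** The same outliers work for all $a\le a_0$. No data-driven choice from a grid such as $0,0.01,\dots,0.99$ can therefore prevent breakdown. This includes the choice made by the focused information criterion of Dæhlen and Hjort.

**Remark 2.** If $m(\cdot,\theta)$ is bounded for each $\theta$, the proof needs only that for every compact $K$ some ratio $f_{\theta'}/\bar f_K$ is unbounded. This weaker condition also covers the Poisson model and the normal model with known variance.

Next we show that $q+2$ cannot be lowered, and compare it with the standard choices of control.

**Theorem 2.** *Consider the normal model with unknown mean and variance. Let $0<a<1$ and $q\geq 1$, and suppose the sample is regular at some parameter value for the control in question.*

1. *For histogram controls $m_j=\mathbf 1(y\in C_j)-P_\theta(C_j)$, $j\le q$, where $C_1,\dots,C_{q+1}$ partition $\mathbb R$, we have $k^*=1$.*
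2. *For moment controls $m_j=y^j-\mathrm E_\theta Y^j$, $j\le q$, we have $k^*\ge\lfloor q/2\rfloor$.*
3. *For quantile controls $m_j=\mathbf 1(y\le\xi+\sigma \tau_j)-\Phi(\tau_j)$, with $\tau_1<\dots<\tau_q$, we have $k^*\ge q-1$.*
4. *There is a control of dimension $q$, bounded in $y$ for each $\theta$, for which $k^*=q+2$ at every such sample.*

**Remark 3.** The ordering is not the one suggested by the controls themselves. Bin frequencies barely react to an outlier, yet no number of bins protects the hybrid fit against one. Sample moments have no resistance at all, yet controlling the first four does protect against one outlier. The reason is that a cluster of points and one distant point cannot be reweighted to match four moments of a very wide normal distribution.

## 4. A growing number of control equations

### 4.1 The ceiling of one third

By Theorem 1, a positive breakdown point requires $q$ to be of order $n$. A *hybrid procedure* is a non-random sequence of controls $m_n$, of dimensions $q_n$, and balance parameters $a_n\in(0,1)$. The pair $(m_n,a_n)$ is used on samples of total size $n$.

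With this many equations, outliers can also do harm by making the empirical likelihood vanish. The following definition takes both kinds of failure into account.

**Definition 2.** Let $0<\varepsilon<1$ and $k=\lfloor\varepsilon n\rfloor$, and let $Y_1,\dots,Y_{n-k}$ be i.i.d. from $f_{\theta_0}$. A procedure *withstands* $\varepsilon$ at $\theta_0$ if there is a compact $K\subset\Theta$, not depending on $n$, such that with probability tending to one the following hold for all choices of $k$ added points:

- **(B1)** the MHL estimator is confined to $K$;
- **(B2)** $\mathrm{HL}_n(\theta_0)>0$.

The *breakdown point* $\varepsilon^*$ is the supremum of such $\varepsilon$, and zero if there is none.

**Theorem 3.** *Assume (T). If a hybrid procedure withstands $\varepsilon$ at some $\theta_0$, then*

$$\varepsilon\le\liminf q_n/n\qquad\text{and}\qquad\varepsilon\le1-2\limsup q_n/n .$$

*Hence $\varepsilon^*\le1/3$. Moreover, for each $\varepsilon\in(1/3,1)$ there is a $c>0$ such that, for every procedure and every large $n$, at least one of the following holds.*

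- (a) *For every clean sample and every compact $K$, some choice of outliers violates (B1).*
- (b) *If all outliers are placed at any one fixed point, then for every $\theta\in\Theta$ the contaminated sample is regular at $\theta$ with probability at most $e^{-cn}$.*

**Remark 4.** Alternative (b) shows that the failure is not peculiar to $\theta_0$. For jointly measurable controls, Fubini's theorem shows that the part of any compact set on which the Lagrange multiplier is well defined has exponentially small expected volume.

### 4.2 Controls that attain the bound

Consider a location-scale model with $\theta=(\xi,\sigma)\in\mathbb R\times(0,\infty)$, a positive continuous density and distribution function $F_\theta$. After taking logarithms, this includes the log-normal and Weibull models. Fix $\kappa\in(0,1/2)$ and set

$$B=\lceil\sqrt n\,\rceil,\qquad r=\lfloor\kappa n/B\rfloor .$$

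We take $n$ so large that $r\geq1$. Write $BF_\theta(y)=b+v$, with $b\in\{0,\dots,B-1\}$ and $v\in[0,1)$, and call $b$ the *block* of $y$. Put $t=\cos\pi v$. Let $s=1$ if $\cos(n^3\pi v)\ge0$, and $s=-1$ otherwise. The *sign change control* has the components

$$\mathbf 1(b=l)-1/B\quad(1\le l<B),\qquad\quad \mathbf 1(b=l)\,s\,t^j\quad(0\le l<B,\ 0\le j<r).\tag{4.1}$$

Its dimension is $q_n=B(r+1)-1\sim\kappa n$.

We will show that its empirical likelihood is positive exactly when $s$ changes sign at least $r$ times along the ordered observations of every block. Data from the model produce one sign change per two observations. Carefully placed outliers produce one per observation. This factor of two is what leads to $1/3$.

We call a procedure *fully efficient* if, for uncontaminated data from any $f_{\theta_0}$, every estimator with $h_n(\hat\theta)\ge\sup h_n-o_{\rm pr}(1)$ satisfies $\hat\theta=\hat\theta_{\rm ml}+o_{\rm pr}(n^{-1/2})$. Here $\hat\theta_{\rm ml}$ is the maximum likelihood estimator.

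**Theorem 4.** *In a location-scale model as above, and for any $a_n\in(0,1)$, the control (4.1) gives $\varepsilon^*\ge\min(\kappa,1-2\kappa)$ at every $\theta_0$, with equality under (T). In the normal model the procedure is fully efficient if $a_n\le n^{-2}$.*

The control (4.1) respects changes of location and scale. With a very small $a_n$ the estimator is essentially maximum likelihood under a constraint. This resembles the approach of Maronna and Yohai (2015), except that no preliminary robust estimator is involved. If equivariance is given up, the restriction on $a_n$ can be removed.

**Theorem 5.** *Consider the normal model. For every $\kappa\in(0,1/2)$ and every sequence $a_n\in(0,1)$, constant or not, there are controls with $q_n/n\to\kappa$, bounded in $y$ for each $n$ and $\theta$, such that the procedure is fully efficient and has $\varepsilon^*=\min(\kappa,1-2\kappa)$ at every $\theta_0$.*

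Taking $\kappa=1/3$ shows that the largest breakdown point of hybrid likelihood in the normal model is exactly $1/3$. By Theorem 3, every procedure attaining it has $q_n/n\to1/3$.

## 5. Concluding remarks

Under (T), resistance to outliers in hybrid likelihood costs about one control equation per outlier, and a larger balance parameter cannot substitute for equations. In the normal model, quantile controls come within three observations of the optimum, whereas histogram controls do no better than maximum likelihood.

Our extremal controls are meant to show that the bounds are sharp, and we do not propose them for data analysis. They are discontinuous, and the one in Theorem 5 obtains its zero mean from a set that a clean sample rarely visits. Under severe misspecification their hybrid likelihood may vanish everywhere.

The upper bounds do not cover controls with plug-in estimators, the case $a=1$, or data-driven balance parameters that can approach 1 as the outliers move. The constructions are proved for added outliers, which may depend on the clean data. We have not determined the optimal breakdown point when an adversary may also choose which observations to delete.

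## References

Bergsma, W., Croon, M. and van der Ark, L. A. (2012). The empty set and zero likelihood problems in maximum empirical likelihood estimation. *Electron. J. Statist.* 6, 2356–2361.

Dæhlen, I. and Hjort, N. L. (2024). Model robust hybrid likelihood. arXiv:2409.15975.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *Ann. Statist.* 30, 583–616.

Grendár, M. and Judge, G. (2009). Empty set problem of maximum empirical likelihood methods. *Electron. J. Statist.* 3, 1542–1555.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2021). Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2018). Hybrid combinations of parametric and empirical likelihoods. *Statist. Sinica* 28, 2389–2407.

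Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Maronna, R. A. and Yohai, V. J. (2015). High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. *Comput. Statist. Data Anal.* 83, 262–274.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Ann. Statist.* 35, 634–672.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* 32, 1215–1221.

Tsao, M. and Zhou, J. (2001). On the robustness of empirical likelihood ratio confidence intervals for location. *Canad. J. Statist.* 29, 129–140.

Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* 26, 205–219.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11, 109–111.

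---

# Supplementary material

Throughout, $c$ and $C$ are positive constants that may change from line to line. A *positive relation* among vectors is a vanishing linear combination with all coefficients strictly positive. We first bound the cost of adding observations to an empirical likelihood.

**Lemma 1.** *Let $u_1,\dots,u_N\in\mathbb R^q$ have a positive relation, and fix $k$. There is a $c>0$ with the following property. For any $k$ further vectors whose sum $u$ lies in the linear span of the $u_i$, there are probability weights on all $N+k$ vectors with weighted mean zero and product at least $c(1+\|u\|)^{-k}$.*

*Proof.* Let $\sum p_iu_i=0$, with $p_i>0$ and $\sum p_i=1$. On the span, write $u=\sum g_i(u)u_i$ with linear functionals $g_i$. Choose $\delta\in(0,1]$ such that $\delta|g_i(u)|\le p_i\|u\|/2$ for all $i$ and $u$. Give each new vector the weight $\eta=\delta/(1+\|u\|)$, and give $u_i$ the weight $p_i-\eta g_i(u)\in[p_i/2,3p_i/2]$. The weighted sum is zero. Now divide by the total weight, which is at most $k+2$. ∎

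## S1. Proving Theorem 1

We may assume $a_0>0$. Take $\theta'$ from (T) with $\alpha=(1-a_0)/a_0$. Write $M(y)=m(y,\theta')$ and $\rho=f_{\theta'}/\bar f_K$.

Choose a finite set $A$ such that $M(A)$ positively spans $\mathbb R^q$. By Carathéodory's theorem for cones, for every $z$ there are a set $A(z)\subseteq A$ of at most $q$ points and numbers $c_y>0$ with

$$\sum_{i=1}^NM(x_i)+M(z)+\sum_{y\in A(z)}c_yM(y)=0.\tag{S1.1}$$

For each subset $E\subseteq A$ that occurs as some $A(z)$, fix a point $z_E$ with $A(z_E)=E$. Form a base sample from $x_1,\dots,x_N$, the points of $E$, and $k-1-|E|\ge1$ copies of $z_E$. By (S1.1) at $z_E$, the $M$-values of this base sample have a positive relation. By (S1.1) at $z$, their linear span contains $M(z)$ whenever $A(z)=E$.

Given any $z$, add it to the base sample belonging to $A(z)$. Exactly $k$ points have now been added to $x_1,\dots,x_N$. There are finitely many base samples. Lemma 1 and the positivity of the densities therefore give a $c>0$, not depending on $z$, such that

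$$\mathrm{EL}_n(\theta')\ge\frac{c}{1+\|M(z)\|},\qquad\frac{L_n(\theta')}{\sup_KL_n}\ge c\,\rho(z).$$

Since $\mathrm{EL}_n\le1$ on $K$,

$$\mathrm{HL}_n(\theta')\ge c\,\rho(z)^{1-a}\{1+\|M(z)\|\}^{-a}\,\sup_KL_n^{1-a},\qquad \sup_K\mathrm{HL}_n\le\sup_KL_n^{1-a}.\tag{S1.2}$$

The function $\rho^\alpha/(1+\|M\|)$ is unbounded, since otherwise the integrability of $M$ under $f_{\theta'}$ would contradict (T). Choose $z$ where it exceeds $\max(1,c^{-1/a_0})$. Then $\rho(z)>1$, so the factor $c\rho(z)^{1-a}\{1+\|M(z)\|\}^{-a}$ in (S1.2) decreases in $a$. It exceeds 1 at $a=a_0$, and hence on all of $[0,a_0]$.

If the original sample is regular at $\theta'$, use a single base sample consisting of it and any $k-1$ fixed points. This base sample is regular, so Lemma 1 applies to every $M(z)$. The rest of the proof is unchanged. ∎

## S2. Proving Theorem 2

Let the sample be regular at $\theta_1$. It then contains two distinct values. Add $k$ points, and put $Z=\max_j|z_j|$, with $Z=0$ if $k=0$. Put $D=\max(1+|\xi|,\sigma)$. The constants in this section do not depend on $\theta$ or on the added points.

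All four controls grow at most polynomially in $y$, so Lemma 1 gives

$$h_n(\theta_1)\ge-C(1+Z)^2.\tag{S2.1}$$

The two distinct values ensure that $\sum_i(y_i-\xi)^2\ge c(1+|\xi|+Z)^2$ for the augmented sample. Hence

$$\ell_n(\theta)\le-n\log\sigma-c(1+|\xi|+Z)^2/\sigma^2\le C-\log D.\tag{S2.2}$$

The second inequality is clear if $D=\sigma$. Otherwise it follows because $n\log(D/\sigma)-c(D/\sigma)^2$ is bounded above.

By (S2.1) and the first inequality of (S2.2), $h_n(\theta)\le h_n(\theta_1)-1$ whenever $\sigma$ is below some positive constant. To rule out breakdown, it is therefore enough to prove the same inequality whenever $D$ exceeds some constant. For $k=0$ this follows from (S2.2), so $k^*\ge1$ in all four cases.

*Histogram controls.* Regularity at any given $\theta$ is equivalent to every bin being occupied. The sample is thus regular at all $\theta$, and Theorem 1 gives $k^*\le1$.

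*Moment controls.* We adapt the classical argument that bounds the degree of a quadrature rule. Let $2(k+1)\le q$ and $\mathrm{EL}_n(\theta)>0$. Then there are weights $w_i$ under which the values $u_i=(y_i-\xi)/\sigma$ have the first $q$ moments of a standard normal variable $W$.

Let $\zeta_0,\zeta_1,\dots,\zeta_k$ be the standardized values of $x_1,z_1,\dots,z_k$. Put $p_j(u)=(u-\zeta_j)/(1+|\zeta_j|)$ and $Q=p_1\cdots p_k$. The $p_j$ belong to a compact set of non-zero polynomials of degree at most one. Hence $\mathrm E\{p_0(W)^2Q(W)^2\}\ge c$ and $\mathrm E\,Q(W)^2\le C$.

The polynomial $Q$ vanishes at the added points. At the original points, $|p_0|\le d/(\sigma+|x_1-\xi|)$, where $d$ is the range of the original sample. Therefore

$$c\le\sum_iw_i\,p_0(u_i)^2Q(u_i)^2\le\frac{Cd^2}{(\sigma+|x_1-\xi|)^2}.$$

So $\mathrm{EL}_n(\theta)=0$ for large $D$.

*Quantile controls.* If $\mathrm{EL}_n(\theta)>0$, all $q+1$ intervals cut out by the model quantiles are occupied. If $k\le q-2$, the original sample must occupy at least three of them. Two of the points $\xi+\sigma\tau_j$ then lie in $[\min x_i,\max x_i]$, which bounds $D$.

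*The extremal control.* Let $e_1,\dots,e_q$ be the standard basis and $e_0=-\sum_{j\geq1} e_j$. Put $R=1+(\log D)^{1/4}$, and divide $(0,1/R)$ into intervals $J_0,\dots,J_q$ of equal length. Define

$$m(y,\theta)=\sum_{j=0}^qc_j\mathbf 1(y\in J_j)\,e_j+e^{-y^4}\mathbf 1(|y|>R)\,e_0,$$

where $c_jP_\theta(J_j)=2$ for $j\ge1$, and $c_0P_\theta(J_0)=2-\mathrm E_\theta\{e^{-Y^4}\mathbf 1(|Y|>R)\}$. This function has mean zero and linearly independent components, and it is bounded in $y$.

Let $k\le q+1$, and let $D$ be so large that $m(x_i,\theta)=0$ for all $i$. If $Z\le R$, then (S2.2) gives $h_n(\theta)\le C-(1-a)(R-1)^4$.

Suppose instead that $Z>R$ and $\mathrm{EL}_n(\theta)>0$. At an added point of modulus $Z$, all components of $m$ are negative. Each of $J_1,\dots,J_q$ must therefore contain an added point, and this accounts for all $q+1$ available points. Since $c_1\geq1$, the first equation forces the point in $J_1$ to have weight at most $e^{-Z^4}$. Hence $h_n(\theta)\le C-aZ^4$.

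In both cases $h_n(\theta)\le C-c\max(R,Z)^4$. By (S2.1) this is below $h_n(\theta_1)-1$ for large $D$. Thus $k^*\ge q+2$, and Theorem 1 gives equality. ∎

## S3. Proving Theorem 3

Wagner and Welzl (2001) prove that if $X_1,\dots,X_N$ are i.i.d. with a Lebesgue density on $\mathbb R^q$, and $N>q$, then

$$\Pr(0\in\mathrm{conv}\{X_1,\dots,X_N\})\le\Pr\{\mathrm{Bin}(N-1,\tfrac12)\ge q\}.$$

See also Hayakawa, Lyons and Oberhauser (2021, Theorem 6). The right-hand side is Wendel's (1962) formula for symmetric distributions, and Tsao (2004) pointed out its relevance to empirical likelihood.

It follows that for i.i.d. vectors with an arbitrary distribution,

$$\Pr(X_1,\dots,X_N\text{ positively span }\mathbb R^q)\le\Pr\{\mathrm{Bin}(N-1,\tfrac12)\ge q\}.\tag{S3.1}$$

To see this, smooth the distribution as Hayakawa et al. do, by adding independent noise with a density. Positive spanning is an open condition, so Fatou's lemma gives (S3.1) as the noise is scaled to zero. For $N\le q$ both sides vanish.

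Suppose the procedure withstands $\varepsilon$. By Theorem 1, (B1) requires $k\le q_n+1$ for all large $n$. This gives the first inequality.

Now let $N=n-k$. If the clean sample is not regular at $\theta_0$, there is a $\lambda\ne0$ with $\lambda^Tm_n(Y_i,\theta_0)\ge0$ for all $i$. Place the outliers at a point $z$ with $\lambda^Tm_n(z,\theta_0)>0$. They must receive weight zero, so (B2) fails. The right-hand side of (S3.1), with $q=q_n$, must therefore tend to one. By the law of large numbers, $\limsup q_n/n\le(1-\varepsilon)/2$. This is the second inequality, and the two together give $3\varepsilon\le1$.

Finally, let $\varepsilon>1/3$. If $q_n\le k-2$, Theorem 1 gives (a). Otherwise put all outliers at a fixed $z$, and project onto a subspace of dimension $q_n-1$ orthogonal to $m_n(z,\theta)$. If the contaminated sample is regular at $\theta$, the projected clean vectors positively span this subspace. By (S3.1), this has probability at most $\Pr\{\mathrm{Bin}(N-1,\frac12)\ge k-2\}$. Since $k-N/2\sim(3\varepsilon-1)n/2$, Hoeffding's inequality gives (b). ∎

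## S4. Proving Theorem 4

We first check that (4.1) is a control. Under $f_\theta$, the variables $b$ and $v$ are independent and uniform. The cosine series of $s$ on $[0,1]$ contains only terms $\cos(i\pi v)$ with $i$ an odd multiple of $n^3$. The function $t^j$ contains only terms with $i\le j<n^3$. Hence all components have mean zero.

On block $b$, a linear combination of the components takes the form

$$\lambda^Tm=\beta_b+sP_b(t),\qquad\deg P_b<r,\qquad\textstyle\sum_b\beta_b=0,\tag{S4.1}$$

and $\lambda=0$ exactly when all $\beta_b$ and $P_b$ vanish. If (S4.1) vanishes almost everywhere, both polynomials $\beta_b\pm P_b$ vanish on intervals, so $\lambda=0$.

The next lemma rests on the classical sign change property of polynomials; see Karlin and Studden (1966).

**Lemma 2.** *For the control (4.1) and a non-empty sample of size at most $n$, the following are equivalent:*

1. *the empirical likelihood at $\theta$ is positive;*
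2. *in every block, $s$ changes sign at least $r$ times along the ordered observations;*
3. *the sample is regular at $\theta$.*

*If these hold, and the $t$-values within each block are at least $2n^{-6}$ apart, then the log empirical likelihood is at least $-Cn^{3/2}\log n$.*

*Proof.* Under (1), each block has weight $1/B$ and so is occupied. If a block had fewer than $r$ sign changes, some polynomial $P$ of degree below $r$ would satisfy $s_iP(t_i)>0$ at all its observations. This contradicts the constraint $\sum w_is_iP(t_i)=0$ over that block. So (1) implies (2).

Under (2), choose in each block $r+1$ observations with alternating signs, and call them nodes. Within a block, denote their values by $t_{(l)}$ and $s_{(l)}$, for $l=0,\dots,r$. The $r$th divided difference of a polynomial $P$ of degree below $r$ is zero, so

$$\sum_{l=0}^rd_l\,s_{(l)}P(t_{(l)})=0,\qquad d_l=\frac{2^r}{\prod_{j\ne l}|t_{(l)}-t_{(j)}|}>0.\tag{S4.2}$$

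Suppose (S4.1) is non-negative at all observations. Then (S4.2) gives $\beta_b\ge0$ for every $b$, and hence $\beta_b=0$. By (S4.2) again, $P_b$ vanishes at all nodes of its block. So $\lambda=0$, which proves (3). Clearly (3) implies (1).

For the last claim, the separation gives $d_l\le n^{6r}$. The $l$th Lagrange basis polynomial of the nodes is bounded by $d_l$ on $[-1,1]$. Interpolating and summing over the observations of the block, we get

$$\sum_is_iP(t_i)=\sum_lg_l\,s_{(l)}P(t_{(l)}),\qquad |g_l|\le nd_l,$$

with $g_l$ not depending on $P$. Give every observation weight 1, and give node $l$ the extra weight $nd_l-g_l\ge0$. By (S4.2) these weights satisfy the polynomial equations of the block, and their total is at most $3n^{6r+2}$.

Rescale each block to have weight $1/B$. All equations then hold, and every weight is at least $1/(3Bn^{6r+2})$. The bound follows because $r\le\sqrt n$. ∎

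Call $\theta$ *good* for a sample if, in every block, the $t$-values are at least $2n^{-6}$ apart and there are at least $r+n^{2/5}$ sign changes.

**Lemma 3.** *Let $N\le n$ and $\liminf N/n>2\kappa$. For $N$ i.i.d. observations from $f_\theta$, the probability that $\theta$ is good does not depend on $\theta$, and it tends to one.*

*Proof.* The pairs $(b_i,v_i)$ are uniform whatever $\theta$ is. Divide each block into $n^3$ cells of equal $v$-length. With probability $1-O(1/n)$, no two observations lie in the same or adjacent cells. In that case the separation follows from $|\cos\pi v-\cos\pi v'|\ge2|v-v'|^2$.

Fix $\gamma$ with $2\kappa<\gamma<\liminf N/n$. By Chernoff's bound, all block counts $n_b$ exceed $\gamma\sqrt n$, except with probability at most $Be^{-c\sqrt n}$.

Now condition on an assignment of observations to cells with both these properties. This fixes their order. Since $s=1$ on exactly half of each cell, the signs are independent and symmetric. The number of sign changes in block $b$ is therefore $\mathrm{Bin}(n_b-1,\frac12)$. It falls below $r+n^{2/5}\sim\kappa\sqrt n$ with probability at most $e^{-c\sqrt n}$. A union bound over the blocks completes the proof. ∎

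**Lemma 4.** *In the setting of Definition 2, let $0\le\varepsilon<\kappa$. There is a compact $K\subset\Theta$ such that, with probability tending to one and for all added points, $K$ contains every $\theta$ for which each block holds at least $r+1$ observations.*

*Proof.* Let $J$ be a union of at most two intervals. It contains at least $BP_\theta(J)-4$ whole blocks, each holding at least $r+1\geq\kappa n/B$ observations. Put $\delta=(\kappa-\varepsilon)/3$. By the Glivenko–Cantelli theorem, with probability tending to one,

$$\kappa P_\theta(J)\le\varepsilon+\delta+P_{\theta_0}(J)$$

for all such $J$ and $\theta$ and all added points.

First let $J$ be the complement of a compact interval $J_0$ with $P_{\theta_0}(J_0)\ge1-\delta$. This gives $P_\theta(J_0)\ge\delta/\kappa$, which bounds $\sigma$ above and then bounds $|\xi|$.

Next let $J=[\xi-T\sigma,\xi+T\sigma]$, with a constant $T$ so large that $\kappa P_\theta(J)\ge\kappa-\delta$. This gives $P_{\theta_0}(J)\ge\delta$, which bounds $\sigma$ away from zero. ∎

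### S4.1 Proof of Theorem 4

Let $\varepsilon<\min(\kappa,1-2\kappa)$. By Lemmas 2 and 3, the clean sample is regular at $\theta_0$ with probability tending to one. This gives (B2) for all added points. By Lemmas 2 and 4, $\mathrm{HL}_n$ vanishes outside $K$, and together with (B2) this gives (B1). Equality under (T) follows from Theorem 3.

Now consider uncontaminated normal data. We have $\ell_n(\hat\theta_{\rm ml})-\ell_n(\theta)=n\,\mathrm{KL}(f_{\hat\theta_{\rm ml}},f_\theta)$, where KL is the Kullback–Leibler divergence. Hence, for any random $\theta_n$,

$$\ell_n(\theta_n)\ge\max\ell_n-o_{\rm pr}(1)\iff\theta_n=\hat\theta_{\rm ml}+o_{\rm pr}(n^{-1/2}).\tag{S4.3}$$

For fixed $u\in\mathbb R^2$, the laws of the sample under $\theta_0$ and $\theta_0+u/\sqrt n$ are mutually contiguous. By Lemma 3, $\theta_0+u/\sqrt n$ is therefore good with $P_{\theta_0}$-probability tending to one. The same holds simultaneously for all $u$ in a finite grid, provided the grid expands and is refined slowly enough.

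Let $\theta_n^*$ be the resulting grid point nearest to $\hat\theta_{\rm ml}$. It is good with probability tending to one, and $\theta_n^*=\hat\theta_{\rm ml}+o_{\rm pr}(n^{-1/2})$. Lemma 2 gives

$$(1-a_n)\ell_n(\hat\theta)\ge h_n(\hat\theta)\ge(1-a_n)\ell_n(\theta_n^*)-Ca_nn^{3/2}\log n-o_{\rm pr}(1).$$

If $a_n\le n^{-2}$, full efficiency follows by applying (S4.3) first to $\theta^*_n$ and then to $\hat\theta$. ∎

## S5. Proving Theorem 5

Multiplying a control by a positive function of $y$ changes the value of the empirical likelihood, but not the set on which it is positive. We use this freedom to make the empirical likelihood imitate a high power of the parametric one.

*Construction.* Let $m$ be the control (4.1), with dimension $q$. Let $S=[0,n^{-2/3}]$, and let $U\subset\mathbb R$ be an open dense set of Lebesgue measure at most $n^{-2}$. Let $\varphi(y,\theta)$ be $n-\log f_\theta(y)$ truncated to $[0,2n]$, and put $G=\exp(n^2\varphi/a_n)\ge1$. Define a function with $q+1$ components by

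$$\tilde m(y,\theta)=\begin{cases}(0,\,-1),&y\in S\setminus U,\\ G(y,\theta)\,\big(m(y,\theta),\,1\big),&y\notin S\cup U,\\ \big(g_\theta(y)\,m(y,\theta),\,\omega_\theta\big),&y\in U.\end{cases}$$

Here the bounded positive function $g_\theta$ and the number $\omega_\theta$ are chosen to make the mean zero.

The choice of $\omega_\theta$ is immediate. For $g_\theta$, note that the integrals $\int_Ug\,m\,f_\theta\,dy$, over bounded measurable $g>0$, form a convex cone. If this cone were not all of $\mathbb R^q$, some $\lambda\ne0$ would satisfy $\lambda^Tm\ge0$ almost everywhere on $U$. Since $U$ is open and dense and $m(\cdot,\theta)$ has finitely many discontinuities, the inequality would hold almost everywhere on $\mathbb R$. That is impossible for a control, so a suitable $g_\theta$ exists.

Linear independence of the components of $\tilde m$ follows by looking first at $S\setminus U$ and then at $U$. Thus $\tilde m$ is a control, bounded in $y$.

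*Breakdown point.* Let $0\le\varepsilon<\min(\kappa,1-2\kappa)$. With probability tending to one, no clean observation lies in $U$, and the number in $S$ is between 1 and $n^{2/5}/2$. We work on this event, and call the clean observations outside $S$ the *reduced sample*. Deleting an observation removes at most two sign changes. Hence all conclusions of Lemma 2 hold for the reduced sample at every $\theta$ that is good for the clean sample.

Suppose that $\theta_0$ is good, and that $(\lambda,\lambda')^T\tilde m(Y_i,\theta_0)\ge0$ at all clean observations. An observation in $S$ gives $\lambda'\le0$. On the reduced sample we then have $\lambda^Tm\ge-\lambda'\ge0$. Regularity forces $\lambda=0$, and then $\lambda'=0$. So the clean sample is regular at $\theta_0$ for $\tilde m$, and (B2) follows from Lemma 3.

Next, suppose that the empirical likelihood $\widetilde{\mathrm{EL}}_n(\theta)$ based on $\tilde m$ is positive for a contaminated sample. Its first $q$ equations give a positive relation among the vectors $m(y_i,\theta)$ with $y_i\notin S\setminus U$. By Lemma 2, each block holds at least $r+1$ observations. By Lemma 4, $\theta\in K$. This gives (B1), and with Theorem 3 we obtain $\varepsilon^*=\min(\kappa,1-2\kappa)$.

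*Efficiency.* Take uncontaminated data. Let $n'$ and $\ell'_n$ be the size and log-likelihood of the reduced sample, let $\sum'$ denote summation over it, and write $G_i=G(Y_i,\theta)$. We have $\sup_K\max_i|\log f_\theta(Y_i)|=O_{\rm pr}(\log n)$. With probability tending to one the truncation in $\varphi$ is therefore inactive on $K$, so that

$$-a_n{\sum}'\log G_i=n^2\ell'_n(\theta)-n^3n'\qquad(\theta\in K).$$

The last control equation says that $\sum'w_iG_i$ equals the total weight in $S$. Hence $w_i\le1/G_i$ on the reduced sample, and

$$\log\widetilde{\mathrm{EL}}_n(\theta)\le-{\sum}'\log G_i .\tag{S5.1}$$

Conversely, at a good $\theta$, let $w_i^0$ be the weights that Lemma 2 provides for the reduced sample. Give these observations the weights $w_i^0/G_i$, and spread a further total weight of 1 evenly over the observations in $S$. All the equations then hold, and the total weight is at most 2. After normalizing we obtain

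$$\log\widetilde{\mathrm{EL}}_n(\theta)\ge-{\sum}'\log G_i-Cn^{3/2}\log n.\tag{S5.2}$$

With probability tending to one, both $\hat\theta$ and the good point $\theta_n^*$ of Section S4.1 lie in $K$. Also $\sup_K|\ell_n|=O_{\rm pr}(n)$. Insert (S5.1) at $\hat\theta$ and (S5.2) at $\theta_n^*$ into $h_n(\hat\theta)\ge h_n(\theta_n^*)-o_{\rm pr}(1)$, and divide by $n^2$. This gives

$$\ell'_n(\hat\theta)\ge\ell'_n(\theta_n^*)-o_{\rm pr}(1).$$

The reduced sample omits $O_{\rm pr}(n^{1/3})$ observations, all lying in $[0,1]$. Its maximum likelihood estimator is therefore $\hat\theta_{\rm ml}+O_{\rm pr}(n^{-2/3})$, which is within $o_{\rm pr}(n^{-1/2})$ of $\theta_n^*$. Applying (S4.3) to the reduced sample, first at $\theta_n^*$ and then at $\hat\theta$, we conclude that $\hat\theta=\hat\theta_{\rm ml}+o_{\rm pr}(n^{-1/2})$. ∎
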